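\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1.1in,left=1in,right=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Proximal minimization without a diameter bound:\\ the exact condition on the step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the proximal point algorithm in complete geodesic spaces whose curvature is only locally bounded above, with no restriction on the diameter. The resolvent is either the classical one or that of Kimura and Kohsaka. We prove that the step sizes $(\lambda_n)$ which guarantee convergence to a minimum point in all locally compact spaces of this kind are exactly those with $\sum\lambda_n=\infty$ and $\sum\big(\lambda_n/(\lambda_0+\dots+\lambda_n)\big)^2<\infty$. Without local compactness, the same conditions give bounded iterates, the rate $o(1/(\lambda_0+\dots+\lambda_n))$ for the values and a $\Delta$-convergence result.
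\end{abstract}

\section{Introduction}

The proximal point algorithm of Martinet \cite{Mar70} and Rockafellar \cite{Roc76} minimizes a proper, convex and lower semi-continuous function $f$ by solving a sequence of regularized problems. In a metric space $(X,d)$ it takes the form
\begin{equation}\label{alg-intro}
x_{n+1}\in\argmin_{y\in X}\left[f(y)+\frac{1}{\lambda_n}\varphi(d(y,x_n))\right],
\end{equation}
where $\lambda_n>0$ and, classically, $\varphi(s)=s^2$. Suppose that $f$ attains its minimum and $\sum\lambda_n=\infty$. Then the iterates approach a minimum point weakly in Hilbert spaces (Br\'ezis and Lions \cite{BreLio78}), in the metric on Hadamard manifolds (Ferreira and Oliveira \cite{FerOli02}), and in the sense of $\Delta$-convergence in complete CAT$(0)$ spaces (Ba\v{c}\'ak \cite{Bac13}).

For $\kappa>0$, Kimura and Kohsaka \cite{KimKoh16} found a function $\varphi$ adapted to spherical geometry. With this choice, Esp\'inola and Nicolae \cite[Theorem 3.2]{EspNic16} and, independently, Kimura and Kohsaka \cite{KimKoh17} proved $\Delta$-convergence in complete CAT$(\kappa)$ spaces in which all distances are less than $\pi/(2\sqrt\kappa)$. Ohta and P\'alfia \cite{OhtPal15} had treated the squared distance in CAT$(\kappa)$ spaces under a similar restriction. Mart\'inez-Rubio, Roux and Pokutta \cite{MarRouPok24} obtained rates inside a ball around a minimum point in uniquely geodesic manifolds of bounded curvature. On general Riemannian manifolds, Bento, Cruz Neto and Oliveira \cite{BenCruOli16} proved convergence assuming that the iterates are bounded and that $f$, which need not be convex, satisfies the Kurdyka--{\L}ojasiewicz inequality. The recent results of Pischke \cite{Pis26} on splitting and stochastic variants concern CAT$(0)$ spaces.

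The proofs in \cite{EspNic16,KimKoh17} rest on the fact that a proximal step does not increase the distance to a minimum point, and this fails at large distances. In this paper we remove both the bound on the distances and the uniform bound on the curvature. Our setting includes all complete geodesic CAT$(\kappa)$ spaces and all complete Riemannian manifolds. Write $\sigma_n=\lambda_0+\dots+\lambda_n$. We show in Theorem \ref{thm-main} that if
\begin{equation}\label{cond}
\sum_{n\ge0}\lambda_n=\infty\qquad\text{and}\qquad\sum_{n\ge0}\left(\frac{\lambda_n}{\sigma_n}\right)^2<\infty,
\end{equation}
then the distance from $x_n$ to each minimum point converges and $f(x_{n+1})-\min f=o(1/\sigma_n)$. In particular, $(x_n)$ converges to a minimum point if $X$ is locally compact. The second condition in \eqref{cond} holds for all bounded step sizes and for $\lambda_n=(n+1)^a$. For $\lambda_n=\exp(n^a)$ with $a>0$, it holds precisely when $a<1/2$.

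This condition cannot be weakened. For every sequence $(\lambda_n)$ that violates it, Theorem \ref{thm-sharp} provides a locally compact surface on which the iterates escape to infinity. If $\lambda_n=q^n$ with $q>1$, the surface can be chosen to be CAT$(\kappa)$, so the theorem of Esp\'inola and Nicolae becomes false if its bound on the distances is simply deleted.

Our starting point is to compare one proximal step with the gradient flow of $f$ and to bound the discrepancy by the decrease of the slope. This idea comes from the error analysis of the implicit Euler scheme by Nochetto, Savar\'e and Verdi \cite{NocSavVer00} and Ambrosio, Gigli and Savar\'e \cite[Chapter 4]{AmbGigSav08}. Here the step sizes need not be small, and the task is to show that the discrepancies are summable over infinite time.

\section{Preliminaries}

We refer to \cite{Bri99} for geodesic spaces, comparison triangles and CAT$(K)$ spaces. Geodesics are always shortest paths. A set is \emph{convex} if it contains every geodesic between two of its points, and a function is \emph{convex} if it is convex along every geodesic. A complete, locally compact geodesic space is \emph{proper}, that is, its closed balls are compact. We put $R_K=\pi/(2\sqrt K)$ for $K>0$ and $R_0=\infty$.

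A complete geodesic space has \emph{curvature locally bounded above} if each point is the center of a ball which is a CAT$(K)$ space for some $K>0$ depending on the point. All sufficiently small closed balls around the point are then convex, complete CAT$(K)$ spaces of diameter less than $R_K$. We call such balls \emph{normal}. Complete Riemannian manifolds have this property \cite[Theorem II.1A.6]{Bri99}.

A bounded sequence \emph{$\Delta$-converges} to $p$ if, for each of its subsequences $(y_k)$, the point $p$ is the unique minimum point of $w\mapsto\limsup_k d(w,y_k)$. We will use three known facts.
\begin{itemize}
\item[(F1)] If $B$ is a normal ball and $x\in B$, then $d(x,\cdot)^2$ is uniformly convex on $B$ \cite[Proposition 3.1]{Oht07}. Consequently, if $f$ is proper, convex, lower semi-continuous and bounded below on $B$, then $f+d(x,\cdot)^2/\lambda$ attains its minimum on $B$ for every $\lambda>0$.
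\item[(F2)] Let $C$ be a closed convex subset of a complete CAT$(K)$ space, $w\in C$ and $d(p,w)<R_K$. Then $p$ has a unique nearest point $p'$ in $C$, and (see \cite[Proposition 3.5]{EspFer09})
\[\cos\big(\sqrt K d(p,w)\big)\le\cos\big(\sqrt K d(p,p')\big)\cos\big(\sqrt K d(p',w)\big).\]
\item[(F3)] In a complete CAT$(K)$ space, a sequence contained in a ball of radius less than $R_K$ has a $\Delta$-convergent subsequence \cite[Corollary 4.4]{EspFer09}.
\end{itemize}

Let $f:X\to(-\infty,\infty]$ be proper, convex and lower semi-continuous, and let $\dom f=\{f<\infty\}$. The \emph{slope} $|\partial f|(x)$ at $x\in\dom f$ is the least $G\in[0,\infty]$ such that $f(x)-f(w)\le G\,d(x,w)$ for all $w\neq x$. By convexity it is enough to test points $w$ near $x$. Outside $\dom f$ the slope is $\infty$. For finite $G$, the set $\{|\partial f|\le G\}$ is closed because $f$ is lower semi-continuous.

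Put $\varphi_0(s)=s^2$ and, for $\kappa>0$,
\[
\varphi_\kappa(s)=\frac1\kappa\left(\frac{1}{\cos(\sqrt\kappa s)}-\cos(\sqrt\kappa s)\right)\ \text{ if } 0\le s<R_\kappa,\qquad \varphi_\kappa(s)=\infty\ \text{ if } s\ge R_\kappa .
\]
The latter function defines the resolvent of \cite{KimKoh16,EspNic16}. For us, the parameter $\kappa\ge0$ need not be related to the curvature of $X$. When $\kappa>0$ we have $\varphi_\kappa'(s)=\kappa^{-1/2}\sin(\sqrt\kappa s)\big(1+\cos^{-2}(\sqrt\kappa s)\big)$. Thus, for all $\kappa\ge0$, $\varphi_\kappa'$ is an increasing bijection from $[0,R_\kappa)$ onto $[0,\infty)$, and
\begin{equation}\label{phi1}
\varphi_\kappa'(s)\ge2s\ \text{ for } s<R_\kappa,\qquad \varphi_\kappa'(s)\le3s\ \text{ for } s\le R_\kappa/2 .
\end{equation}
In particular,
\begin{equation}\label{phi2}
\tfrac13\min\{\varphi'_\kappa(s),R_\kappa\}\le s\le\min\{\varphi'_\kappa(s),R_\kappa\}\qquad\text{for } 0\le s<R_\kappa.
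\end{equation}

We end this section with a numerical inequality. The truncation at $R$ accounts for the fact that, when $\kappa>0$, no proximal step is longer than $R_\kappa$.

\begin{lemma}\label{lem-num}
Let $\lambda_n>0$, $\sigma_n=\lambda_0+\dots+\lambda_n$ and $\eps_n=\lambda_n/\sigma_n$. Let $1\le m\le N$ be such that $E=\sum_{n=m}^N\eps_n^2\le1/4$, and split $\{m,\dots,N\}$ into consecutive, possibly empty, intervals $I_0,\dots,I_J$. Given $\gamma>0$ and $R\in(0,\infty]$, put $\gamma_j=2^{-j}\gamma$ and
\[
\bar s_n=\min\{\lambda_n\gamma_j,R\}\ \ (n\in I_j),\qquad L_j=\sum_{n\in I_j}\bar s_n,\qquad Q_j=\Big(\sum_{n\in I_j}\bar s_n^{\,2}\Big)^{1/2}.
\]
Then $\sum_jQ_j\le80\sqrt{E\Gamma}$, where $\Gamma=\sigma_{m-1}^2\gamma^2+\sum_jL_j^2$.
\end{lemma}
\begin{proof}
An infinite $R$ can be replaced by a large finite one, and then by homogeneity we may assume $R=1$. Set
\[
A=(\Gamma/E)^{1/3},\qquad E_j=\sum_{n\in I_j}\eps_n^2,\qquad V_j=\gamma_j\Big(\sigma_{m-1}+\sum_{n\in I_0\cup\dots\cup I_j}\lambda_n\Big),\qquad Y_j=\min\{V_j,A\},
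\]
as well as $V_{-1}=2\gamma\sigma_{m-1}$ and $Z=\sum_{j=0}^JY_j^2$. We first bound $Z$ using $F(v)=\int_0^v\min\{t,A\}^2\,dt/t$. On the one hand,
\[F(V_j)-F(V_j/2)\ge (Y_j/2)^2\log2\ge Y_j^2/6.\]
On the other hand, $\log(\sigma_n/\sigma_{n-1})\le2\eps_n$ because $\eps_n\le1/2$, so
\[
F(V_j)-F(V_{j-1}/2)=\sum_{n\in I_j}\big(F(\gamma_j\sigma_n)-F(\gamma_j\sigma_{n-1})\big)\le2\sum_{n\in I_j}\eps_n\min\{\gamma_j\sigma_n,A\}^2 .
\]
If $\lambda_n\gamma_j\le1$, the $n$th term of the last sum is at most $\bar s_nY_j$. The other indices in $I_j$ have $\bar s_n=1$, so there are at most $L_j$ of them and their $\eps_n$ add up to at most $\sqrt{E_jL_j}$. Hence
\[F(V_j)-F(V_{j-1}/2)\le2L_jY_j+2Y_j^2\sqrt{E_jL_j}\le 2L_jY_j+2A^{3/2}\sqrt{E_jL_jY_j}.\]
Sum over $j$ and use $F(V_{-1}/2)\le\Gamma/2$ and the Cauchy--Schwarz inequality. This gives
\[Z/6\le\Gamma/2+2(\Gamma Z)^{1/2}+2\Gamma^{1/2}(\Gamma Z)^{1/4},\]
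which forces $Z\le256\,\Gamma$.

If $V_j\le A$, then $\bar s_n\le\eps_nY_j$ on $I_j$, so $Q_j\le\sqrt{E_j}\,Y_j$. If $V_j>A$, then $Q_j\le\sqrt{L_j}=\sqrt{L_j}\,(Y_j/A)^{3/2}$. By H\"older's inequality,
\[\sum_jQ_j\le\sqrt{EZ}+A^{-3/2}\Gamma^{1/4}Z^{3/4}\le(16+64)\sqrt{E\Gamma}.\qedhere\]
\end{proof}

\section{Main results}

In the next two lemmas, $X$ is a complete geodesic space with curvature locally bounded above and $f:X\to(-\infty,\infty]$ is proper, convex and lower semi-continuous. The first lemma collects first-order conditions which are standard for the squared distance (compare \cite[Section 3.1]{AmbGigSav08}).

\begin{lemma}\label{lem-step}
Let $x\in X$, $\lambda>0$ and $\kappa\ge0$, and suppose that $f+\varphi_\kappa(d(x,\cdot))/\lambda$ has a finite local minimum at $y$. Put $s=d(x,y)$ and $g=\varphi_\kappa'(s)/\lambda$. Then:
\begin{itemize}
\item[(a)] $|\partial f|(y)\le g$.
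\item[(b)] $f(x)-f(y)\ge gs$.
\item[(c)] Suppose that $w\in\dom f$, $y\notin\{x,w\}$, and $x,y,w$ form a triangle of perimeter less than $4R_K$ in a convex CAT$(K)$ subset of $X$, where $K>0$. If $\alpha$ is the angle at the vertex corresponding to $y$ in the comparison triangle of curvature $K$, then $f(y)-f(w)\le-g\,d(y,w)\cos\alpha$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $w\in\dom f\setminus\{y\}$ and let $w_r$ be the point at distance $r$ from $y$ on a geodesic from $y$ to $w$. If $d(x,w_r)\le s+br+o(r)$ as $r\searrow0$, then
\[\frac{r\,(f(y)-f(w))}{d(y,w)}\le f(y)-f(w_r)\le\frac{\varphi_\kappa(d(x,w_r))-\varphi_\kappa(s)}{\lambda}\le bgr+o(r),\]
so $f(y)-f(w)\le bg\,d(y,w)$. One may always take $b=1$, which gives (a). Part (b) is trivial unless $x\in\dom f\setminus\{y\}$, and in that case we take $w=x$ and $b=-1$. In (c), the CAT$(K)$ inequality allows $b=-\cos\alpha$.
\end{proof}

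The next inequality involves no curvature constant and holds at all distances. It is suggested by the evolution variational inequality for the gradient flow of $f$; see \cite{AmbGigSav08} and, for flows under upper curvature bounds, \cite{Lyt06,OhtPal17}. We prove it directly, by a maximality argument in the manner of Br\'ezis and Browder \cite{BreBro76}.

\begin{lemma}\label{lem-flow}
Let $|\partial f|(x)\le G<\infty$. For $t\ge0$ and $w\in\dom f$ put
\[\Xi_t(w)=d(x,w)^2-2t\big(f(x)-f(w)\big)+t^2G^2\ge0.\]
Then $d(y,z)\le\sqrt{\Xi_t(y)}+\sqrt{\Xi_t(z)}$ for all $y,z\in\dom f$ and $t\ge0$.
\end{lemma}
\begin{proof}
Let $p$ be any point with $|\partial f|(p)\le G$ and let $B$ be a normal ball centered at $p$. For $h>0$, (F1) gives a minimum point $p_h$ of $f+d(p,\cdot)^2/(2h)$ on $B$. Put $s=d(p,p_h)$. Since $s^2/(2h)\le f(p)-f(p_h)\le Gs$, the point $p_h$ is interior to $B$ for small $h$. So Lemma \ref{lem-step} applies with $\kappa=0$ and $g=s/h$, and its parts (a) and (b) yield
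\begin{equation}\label{flow1}
d(p,p_h)\le hG,\qquad|\partial f|(p_h)\le G,\qquad0\le f(p)-f(p_h)\le hG^2.
\end{equation}
We claim that, for each fixed $w\in\dom f$,
\begin{equation}\label{flow2}
d(p_h,w)^2\le d(p,w)^2-2h\big(f(p)-f(w)\big)+O(h^2)\qquad\text{as } h\searrow0.
\end{equation}
This is clear if $w=p$. It is also clear if $s=0$, because then $p$ minimizes $f$. Otherwise fix $w'\in B\setminus\{p\}$ on a geodesic from $p$ to $w$, and put $a=d(p,w')$ and $c=d(p_h,w')=a+O(h)$. Let $\alpha$ be the comparison angle at $p_h$ between $p$ and $w'$. The spherical law of cosines gives $a=c-s\cos\alpha+O(h^2)$. Using in turn Lemma \ref{lem-step}(c), \eqref{flow1} and the convexity of $f$, we get
\[
c\le a-h\frac{f(p_h)-f(w')}{c}+O(h^2)= a-h\frac{f(p)-f(w')}{a}+O(h^2)\le a-h\frac{f(p)-f(w)}{d(p,w)}+O(h^2).
\]
Adding $d(w',w)$ and squaring proves \eqref{flow2}.

Now fix $t\ge0$ and $\eps>0$. Let $\mathcal A$ be the set of pairs $(p,\tau)\in X\times[0,t]$ such that
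\[|\partial f|(p)\le G,\qquad d(x,p)\le G\tau,\qquad d(p,w)^2\le\Xi_\tau(w)+\eps\tau\ \text{ for } w\in\{y,z\}.\]
It is closed and contains $(x,0)$. Order it by $(p,\tau)\preceq(p',\tau')$ if $\tau\le\tau'$ and $d(p,p')\le G(\tau'-\tau)$. By completeness every chain has an upper bound, so $\mathcal A$ has a maximal element $(p,\tau)$. Suppose $\tau<t$. Since $f(p)\ge f(x)-G^2\tau$, \eqref{flow2} shows that for small $h$ and $w\in\{y,z\}$,
\[d(p_h,w)^2\le\Xi_\tau(w)-2h\big(f(x)-f(w)\big)+2h\tau G^2+\eps(\tau+h)\le\Xi_{\tau+h}(w)+\eps(\tau+h).\]
By \eqref{flow1}, $(p_h,\tau+h)$ is then a larger element of $\mathcal A$, which is impossible. Hence $\tau=t$. It remains to use $d(y,z)\le d(p,y)+d(p,z)$ and let $\eps\searrow0$.
\end{proof}

Given $\kappa\ge0$ and positive numbers $\lambda_n$, we call $(x_n)_{n\ge0}$ a \emph{proximal sequence} if
\begin{equation}\label{alg}
x_{n+1}\in\argmin_{y\in X}\left[f(y)+\frac{1}{\lambda_n}\varphi_\kappa(d(y,x_n))\right]\qquad\text{for all } n\ge0,
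\end{equation}
the minimum values being finite. In the setting of \cite{EspNic16} this is the algorithm studied there. If $X$ is locally compact and $f$ is bounded below, then by compactness a proximal sequence starts from every point whose distance to $\dom f$ is less than $R_\kappa$. We do not require the minimum point in \eqref{alg} to be unique.

\begin{theorem}\label{thm-main}
Let $X$ be a complete geodesic space with curvature locally bounded above, and let $f:X\to(-\infty,\infty]$ be a proper, convex and lower semi-continuous function with a minimum point. Let $\kappa\ge0$, let $(\lambda_n)$ satisfy \eqref{cond}, and let $(x_n)$ be a proximal sequence. Then:
\begin{itemize}
\item[(i)] The sequence $(d(x_n,z))$ converges for every minimum point $z$, and $f(x_{n+1})-\min f=o(1/\sigma_n)$.
\item[(ii)] If $X$ is locally compact, then $(x_n)$ converges to a minimum point of $f$.
\item[(iii)] If $f$ is real-valued and every bounded sequence in $X$ has a $\Delta$-convergent subsequence, then $(x_n)$ $\Delta$-converges to a minimum point of $f$.
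\item[(iv)] If $X$ is CAT$(K)$ with $K>0$ and $d(x_0,z)<R_K$ for some minimum point $z$, then $(x_n)$ $\Delta$-converges to a minimum point of $f$, even without the second condition in \eqref{cond}.
\end{itemize}
\end{theorem}
\begin{proof}
Let $z$ be a minimum point and write
\[s_n=d(x_n,x_{n+1}),\qquad g_n=\varphi_\kappa'(s_n)/\lambda_n,\qquad e_n=f(x_n)-f(z),\qquad D_n=d(x_n,z).\]
If some $x_n$ is a minimum point, the sequence is constant from there on, so we assume that this never happens. By Lemma \ref{lem-step}(a) and (b), all $s_n$ and $g_n$ are positive and, for $n\ge1$,
\begin{equation}\label{basic}
|\partial f|(x_n)\le g_{n-1},\qquad g_ns_n\le e_n-e_{n+1}\le g_{n-1}s_n,\qquad e_{n+1}\le g_nD_{n+1}.
\end{equation}
In particular, $(g_n)$ is nonincreasing.

(i) For $n\ge1$ put
\[t_n=g_ns_n/g_{n-1}^2,\qquad\eta_n=\big(1-g_n^2/g_{n-1}^2\big)^{1/2}.\]
Apply Lemma \ref{lem-flow} with $x=x_n$, $y=x_{n+1}$, $G=g_{n-1}$ and $t=t_n$. Since $t^2G^2=t_ng_ns_n$, \eqref{basic} gives $\Xi_t(y)\le s_n^2-t_ng_ns_n=s_n^2\eta_n^2$ and $\Xi_t(z)\le D_n^2-t_ne_n$. Therefore
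\begin{equation}\label{key}
D_{n+1}\le s_n\eta_n+\big(D_n^2-t_ne_n\big)^{1/2}.
\end{equation}
By induction and the triangle inequality in $\mathbb R^2$, it follows that for $N\ge m\ge1$,
\begin{equation}\label{key2}
\Big(D_{N+1}^2+\sum_{n=m}^Nt_ne_n\Big)^{1/2}\le D_m+\sum_{n=m}^Ns_n\eta_n .
\end{equation}

Fix $m\ge1$ with $\sum_{n\ge m}(\lambda_n/\sigma_n)^2\le10^{-8}$ and let $N\ge m$. We use the notation of Lemma \ref{lem-num} with $\gamma=g_{m-1}$, $R=R_\kappa$ and
\[I_j=\{n\mid m\le n\le N,\ \gamma_j/2<g_n\le\gamma_j\},\]
and we put $Q=\sum_jQ_j$. By \eqref{phi2}, $\bar s_n/6\le s_n\le\bar s_n$. Let $I_j'$ be $I_j$ without its first element. Since $\eta_n^2\le\min\{1,2\log(g_{n-1}/g_n)\}$, we have $\sum_{n\in I_j}\eta_n^2\le1+2\log2<4$. The Cauchy--Schwarz inequality on each $I_j$ then gives
\begin{equation}\label{err}
\sum_{n=m}^Ns_n\eta_n\le2Q.
\end{equation}
For $n\in I_j'$ we have $t_n\ge s_n/(2\gamma_j)$ and, by \eqref{basic}, $e_n\ge(\gamma_j/2)\sum_{k\in I_j',\,k\ge n}s_k$. Hence
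\[\sum_{n\in I_j'}t_ne_n\ge\frac18\Big(\sum_{n\in I_j'}s_n\Big)^2\ge\frac{(L_j-Q_j)^2}{288}.\]
Together with \eqref{key2} and \eqref{err}, this shows that $\big(\sum_jL_j^2\big)^{1/2}\le Q+17(D_m+2Q)$. Lemma \ref{lem-num} now yields
\[Q\le 0.008\,\big(\sigma_{m-1}g_{m-1}+17D_m+35Q\big),\]
so $Q$ is bounded independently of $N$. From \eqref{err}, \eqref{key2} and $\sum_{n=m}^Ns_n^2\le Q^2$ we conclude that
\[\sum_{n\ge1}s_n\eta_n<\infty,\qquad\sum_{n\ge1}t_ne_n<\infty,\qquad s_n\to0 .\]
As $D_{n+1}\le D_n+s_n\eta_n$ by \eqref{key}, the sequence $(D_n)$ converges.

For large $n$, \eqref{phi1} gives $\lambda_n\le3s_n/g_n=3(t_n+\eta_n^2s_n/g_n)$, and so by \eqref{basic}
\[\lambda_ne_{n+1}\le3\,(t_ne_n+s_n\eta_nD_{n+1}).\]
Thus $\sum\lambda_ne_{n+1}<\infty$. Since $(e_n)$ is nonincreasing and $\sum\lambda_n=\infty$, we get $e_n\to0$. Finally, $\sigma_ne_{n+1}\le\sigma_ke_{n+1}+\sum_{i>k}\lambda_ie_{i+1}$ for $n\ge k$. Letting $n\to\infty$ and then $k\to\infty$ shows that $\sigma_ne_{n+1}\to0$.

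(ii) By (i), $(x_n)$ is bounded, so it has a cluster point $p$, which is a minimum point by lower semi-continuity. The convergent sequence $(d(x_n,p))$ must then tend to $0$.

(iii) We first show that the $\Delta$-limit $p$ of a subsequence $(y_k)$ of $(x_n)$ is a minimum point. Suppose not. By lower semi-continuity, $y_k$ eventually lies outside some normal ball $B$ with center $p$ and radius $r$. Let $w_k$ be the point at distance $r$ from $p$ on a geodesic from $p$ to $y_k$. Since $(y_k)$ is bounded and $f(y_k)\to\min f<f(p)<\infty$, convexity gives $c>0$ such that $w_k$ eventually belongs to the closed convex set $C=\{w\in B\mid f(w)\le f(p)-c\}$. Let $p'\ne p$ be the point of $C$ nearest to $p$. By (F2) there is $r'<r$ with $d(p',w_k)\le r'$ for large $k$. Then $d(p',y_k)\le d(p,y_k)-(r-r')$, contrary to the definition of $p$.

We finish with Opial's argument \cite{Opi67}. If $p\neq p'$ were $\Delta$-limits of two subsequences, then the limits $\lim d(x_n,p)$ and $\lim d(x_n,p')$ would exist and each would be smaller than the other. So all $\Delta$-convergent subsequences have the same $\Delta$-limit $p$. Given any subsequence $(y_k)$ and any $w\ne p$, we pass to a $\Delta$-convergent subsequence of $(y_k)$ and find that $\limsup_kd(w,y_k)>\lim_nd(p,x_n)$. Hence $(x_n)$ $\Delta$-converges to $p$.

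(iv) Let $z$ be any minimum point and suppose that $D_n<R_K$. Taking $y=z$ in \eqref{alg} shows that $s_n\le D_n$, so the triangle $x_n,x_{n+1},z$ has perimeter at most $4D_n<4R_K$. By Lemma \ref{lem-step}(c), its comparison angle at $x_{n+1}$ is at least $\pi/2$. Thus $\cos(\sqrt KD_n)\le\cos(\sqrt Ks_n)\cos(\sqrt KD_{n+1})$, whence $D_{n+1}\le D_n$. It follows that $(x_n)$ stays in a ball of radius less than $R_K$ around the given minimum point, and (F3) applies to each of its subsequences.

By \eqref{basic}, $\sum g_ns_n<\infty$. In view of \eqref{phi2} and $\sum\lambda_n=\infty$, this forces $g_n\to0$, and hence $e_n\to0$. Let $p$ be the $\Delta$-limit of a subsequence $(y_k)$, so that $d(p,y_k)<R_K$ for large $k$. For $c>\min f$, (F2) shows that the point $p'$ of $\{f\le c\}$ nearest to $p$ satisfies $d(p',y_k)\le d(p,y_k)$ for large $k$, so $p'=p$. Therefore $p$ is a minimum point, and $(d(x_n,p))$ is eventually nonincreasing by the preceding paragraph. Opial's argument applies as before.
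\end{proof}

\begin{remark}
Parts (i)--(iii) are the new assertions. Part (iv), which contains \cite[Theorem 3.2]{EspNic16}, adapts the argument of \cite{EspNic16,KimKoh17}. Part (ii) applies to every complete Riemannian manifold. Part (iii) applies, for example, to the product of such a manifold with a complete CAT$(0)$ space. Local compactness cannot be omitted from (ii), by G\"uler's example in $\ell^2$ \cite{Gul91}.
\end{remark}

We now show that the second condition in \eqref{cond} is necessary. The example is a chain of long, thin quadrilaterals. Each one is flat except in a small rectangle, where it is stretched by an amount at least proportional to $(\lambda_n/\sigma_n)^2$. The accumulated stretching carries the iterates to infinity.

\begin{theorem}\label{thm-sharp}
Let $\kappa\ge0$ and let $(\lambda_n)$ be positive numbers with $\sum(\lambda_n/\sigma_n)^2=\infty$. Then there exist a proper geodesic space $X$ with curvature locally bounded above, a continuous convex function $f:X\to\mathbb R$ with a minimum point, and a proximal sequence $(x_n)$ such that $d(x_0,x_n)\to\infty$. Each $x_{n+1}$ is the only minimum point in \eqref{alg}. If $\inf_n\lambda_n/\sigma_n>0$, then $X$ can be chosen to be CAT$(K)$ for any prescribed $K>0$.
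\end{theorem}
\begin{proof}
\emph{Step 1: the parameters.} Put $\eps_n=\lambda_n/\sigma_n$, $\omega=\min\{1,R_\kappa\}$, $b_{-1}=0$ and $b_n=\omega\eps_n/(2\sigma_n)$ for $n\ge0$. Define $g_n>0$ for $n\ge-1$ by
\[g_n^2=b_n^2+2\sum_{k>n}b_k^2 .\]
For $n\ge0$ we have $\sum_{k>n}\lambda_k^2/\sigma_k^4\le\sum_{k>n}\lambda_k/\sigma_k^3\le1/(2\sigma_n^2)$, and therefore
\[\sigma_ng_n\le\omega,\qquad g_{n-1}^2-g_n^2=b_{n-1}^2+b_n^2 .\]
Define $s_n$ by $\varphi_\kappa'(s_n)=\lambda_ng_n$. Since $\lambda_ng_n\le\omega$, \eqref{phi1} gives $\lambda_ng_n/3\le s_n\le\lambda_ng_n/2\le\eps_n/2$. Set
\[
\mu_n=\frac{g_{n-1}-g_n}{2},\quad\delta_n=\Big(g_n+\frac{\mu_n}{2}\Big)s_n,\quad e_n=\sum_{k\ge n}\delta_k,\quad H_n=\frac{e_{n+1}}{g_n},\quad h_n=\frac{s_nb_n}{3g_n}.
\]
As $b_n\le g_n$, we have $\mu_n\ge\big(\sqrt{g_n^2+b_n^2}-g_n\big)/2\ge b_n^2/(5g_n)$. Consequently,
\begin{equation}\label{h}
\omega\eps_n^2/18\le h_n\le s_n/3,\qquad(h_n/s_n)^2\le\mu_n/g_n .
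\end{equation}
Note that $\delta_k\le g_{k-1}s_k\le\lambda_kg_kg_{k-1}/2$. For $k\ge n\ge0$ we have $g_k\le\min\{g_n,1/\sigma_k\}\le2/(g_n^{-1}+\sigma_k)$, so a telescoping sum gives $e_{n+1}\le2/(g_n^{-1}+\sigma_n)$. Hence
\[s_n+H_n\le3,\qquad\sigma_ne_{n+1}\le2 .\]
We claim that the numbers $c_n=s_n^2+2s_nH_n$ satisfy
\begin{equation}\label{loss}
\sum_{n=m}^Nc_n\le3+\sum_{n=m}^N\eps_n^2\qquad\text{for } 0\le m\le N.
\end{equation}
Indeed, $c_n\le\eps_n^2/4+\lambda_ne_{n+1}$, and summation by parts gives $\sum_{n=m}^N\lambda_ne_{n+1}\le2+\sum_{n=m+1}^N\sigma_{n-1}\delta_n$. Let $n\ge1$ and $A_n=(g_{n-1}^2-g_n^2)^{1/2}$. Since $g_{n-1}\le g_n+A_n$,
\begin{align*}
4\sigma_{n-1}\delta_n&\le2\sigma_{n-1}\lambda_ng_n(g_n+A_n)\le(2\sigma_{n-1}\lambda_n+\lambda_n^2)g_n^2+\sigma_{n-1}^2A_n^2\\
&=(\sigma_ng_n)^2-(\sigma_{n-1}g_{n-1})^2+2\sigma_{n-1}^2A_n^2 .
\end{align*}
Because $\sigma_{n-1}^2A_n^2\le(\eps_{n-1}^2+\eps_n^2)/4$ and $\sigma_ng_n\le1$, summing proves \eqref{loss}.

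Let $\rho\in(0,1/2]$ be a small constant, to be chosen in Step 2, and let $\ell=\max\{1000,36/(\rho\omega)\}$. Starting from $r_0=\ell$, define
\[
w_n=\sqrt{r_n^2-(s_n+H_n)^2},\qquad r_n'=\sqrt{H_n^2+(w_n+\rho h_n)^2},\qquad r_{n+1}=\min\{r_n',\ell\}.
\]
We show by induction that $r_n^2\ge\ell^2-3$. As long as this holds, $w_n\ge\ell/2$, so by \eqref{h}
\begin{equation}\label{gain}
r_n'^{\,2}\ge r_n^2-c_n+2\rho h_nw_n\ge r_n^2-c_n+2\eps_n^2 .
\end{equation}
If $r_{n+1}<\ell$, we sum \eqref{gain} from the last index $m\le n$ with $r_m=\ell$ up to $n$, and \eqref{loss} gives $r_{n+1}^2\ge\ell^2-3$. This completes the induction. The same two inequalities show that $\sum_n(r_n'^{\,2}-r_{n+1}^2)=\infty$. Since $r_{n+1}\le r_n'\le\ell+1$, it follows that
\begin{equation}\label{P}
P_n:=\sum_{k<n}(r_k'-r_{k+1})\nearrow\infty .
\end{equation}

\emph{Step 2: one cell.} Fix smooth functions $\chi:\mathbb R\to[0,1]$ and $\beta:\mathbb R\to[0,\infty)$ such that $\chi=1$ on $(-\infty,0.49]$, $\chi=0$ on $[0.51,\infty)$, $\beta$ has compact support in $(0,1/2)$ and $\int\beta=1$. We drop the index $n$ from $s_n,h_n,g_n,\mu_n,H_n,w_n$. Endow the $(u,v)$-plane with the metric
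\[du^2+\Lambda^2dv^2,\qquad\Lambda=1+\rho\,\chi(u/s)\,\beta(v/h),\]
and consider the following diffeomorphism onto the Euclidean plane:
\[\Phi(u,v)=\Big(u,\ v-\rho h\,\chi(u/s)\int_{v/h}^\infty\beta\Big).\]
If $v\ge h/2$ or $u\ge0.51s$, then $\Lambda=1$ and $\Phi$ is the identity. On $\{u\le0.49s\}$, $\Phi$ is a Riemannian isometry. We require $\rho\max|\chi'|\le1$, so that $\Phi$ at most doubles the length of any curve.

Let $x=(s,0)$, $y=(0,0)$ and $a=(-H,w)$. Then $|x-a|=r_n$ and $|\Phi(y)-a|=r_n'$. Let $a'=(-H,w')$, where $h<w'\le w$, be the point with $|\Phi(y)-a'|=r_{n+1}$. The cell $\Omega_n$ is the closed region bounded by
\[[y,x],\qquad S=[x,a],\qquad[a,a'],\qquad S'=\Phi^{-1}\big([a',\Phi(y)]\big),\]
where brackets denote straight segments. The points of $S$ with $v\le h$ have $u\ge0.99s$, and $u\le0$ on $S'$. So the metric is flat near $\partial\Omega_n$, the sides are locally geodesic, and $\Omega_n$ contains the rectangles
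\[W=[s/4,3s/4]\times[0,h],\qquad W_0=[0.49s,0.51s]\times[0,h/2].\]
Define
\[
t=\frac us-\frac12+\frac{H+s/2}{w}\cdot\frac vs,\qquad q=t^2+\frac18\Big(\Big(1-\frac vh\Big)^2-\frac1{16}\Big),\qquad
\psi=\begin{cases}\max\{|t|,q\}&\text{on } W,\\ |t|&\text{on }\Omega_n\setminus W,\end{cases}
\]
and
\[f=g\,(u+H)+\mu s\,(t+\psi)/2\qquad\text{on }\Omega_n.\]
For $0\le v\le h$, $t$ differs from $u/s-1/2$ by at most $1/500$. It follows that $q<|t|$ on the two vertical sides and on the top side of $W$, whereas $q\ge3/128>|t|$ on $W_0$. In particular, $f$ is continuous and is locally convex in the coordinates $(u,v)$.

We check that $f$ is also locally convex for the Riemannian metric. On $W$ let $f_1=g(u+H)+\mu s\Theta$, where $\Theta=(t+q)/2$ is regarded as a function of $\xi=u/s$ and $\zeta=v/h$. The nonzero Christoffel symbols are $\Gamma^u_{vv}=-\Lambda\Lambda_u$, $\Gamma^v_{uv}=\Lambda_u/\Lambda$ and $\Gamma^v_{vv}=\Lambda_v/\Lambda$. So in the basis $(s\partial_u,h\partial_v)$ the Riemannian Hessian of $f_1/(\mu s)$ is
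\[
\begin{pmatrix}
\Theta_{\xi\xi}&\Theta_{\xi\zeta}-\frac{\Lambda_\xi}{\Lambda}\Theta_\zeta\\[1mm]
\Theta_{\xi\zeta}-\frac{\Lambda_\xi}{\Lambda}\Theta_\zeta\quad&\Theta_{\zeta\zeta}-\frac{\Lambda_\zeta}{\Lambda}\Theta_\zeta+\Lambda\Lambda_\xi\frac{h^2}{s^2}\big(\frac g\mu+\Theta_\xi\big)
\end{pmatrix}.
\]
The ordinary Hessian of $\Theta$ is $dt^2+d\zeta^2/8$, which is positive definite uniformly in all parameters. By \eqref{h}, the remaining terms are $O(\rho)$, with a constant depending only on $\chi$ and $\beta$. We fix $\rho$ so small that the matrix is positive definite on $W$ for every $n$. There are now three cases. Near a point of $W_0$, $f=f_1$. Near a point with $u<0.49s$ and $v\le h/2$ we have $t<0$, so $f$ equals $g(u+H)$ or $\max\{g(u+H),f_1\}$, and there $u$ is affine along geodesics. Near any other point, $\Lambda=1$. In each case $f$ is locally convex.

We record some further properties. They follow from the facts that $t(a)=0$, $t>0$ on $S\setminus\{a\}$, $t\le0$ on $[a,a']$, $t<0$ on $S'\setminus\{a'\}$, and $\Theta_\xi=1/2+t>0$ on $W$.
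\begin{itemize}
\item[(A)] We have $f\ge g(u+H)\ge0$, the zero set of $f$ is $[a,a']$, and $f-gu$ is nondecreasing in $u$.
\item[(B)] Near $S\setminus\{a\}$, $f$ is affine with gradient of norm at most $g+2\mu=g_{n-1}$. Moreover, $f(x)=e_n$.
\item[(C)] Near $S'\setminus\{a'\}$, $f=g(u+H)$ is affine with gradient of norm $g_n$ pointing into $\Omega_n$. Moreover, $f(y)=e_{n+1}$.
\end{itemize}

\emph{Step 3: the space.} For every $n$, glue the side $S'$ of $\Omega_n$ isometrically to the side $S$ of $\Omega_{n+1}$, matching $a'$ with $a$ and $y$ with $x$. Both sides have length $r_{n+1}$. Let $X$ be the resulting length space, and write $S_n,a_n,x_n$ for the side $S$ and the points $a,x$ of $\Omega_n$. By (B) and (C), the functions on the cells fit together to a function $f:X\to[0,\infty)$ with $f(a_0)=0$.

The arc $\Phi^{-1}([a,\Phi(y)])$ cuts off from $\Omega_n$ a flat, possibly degenerate, triangle with vertices $a,a',y$. Put
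\[U(p)=\begin{cases}P_n+r_n'-|\Phi(p)-\Phi(y)|&\text{on this triangle,}\\ P_n+|\Phi(p)-a|&\text{on the rest of }\Omega_n.\end{cases}\]
The two formulas agree on the arc. On $S_n$, the definitions from both adjacent cells give $P_n$ plus the arc length from $a_n$. So $U$ is a well-defined $2$-Lipschitz function on $X$, and
\begin{equation}\label{U}
U\ge P_n\ \text{ on }\Omega_n,\qquad U\le P_{n+1}\ \text{ on }[a_n,a_{n+1}],\qquad U(x_n)=P_n+r_n .
\end{equation}
By \eqref{P}, $d(x_0,x_n)\to\infty$ and every bounded set meets only finitely many cells. Thus $X$ is proper and geodesic, and $f$ is continuous. Locally, $X$ is isometric either to a Riemannian surface or to a Euclidean cone over an interval. Such cones are CAT$(0)$, so $X$ has curvature locally bounded above.

Next we prove that $f$ is convex. For $n\ge1$, the total angle at $x_n$ is
\[\pi+\arcsin(H_{n-1}/r_n)-\arcsin\big((s_n+H_n)/r_n\big)\le\pi,\]
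because $H_{n-1}=(g_nH_n+\delta_n)/g_{n-1}\le H_n+s_n$. So every point of $S_n\setminus\{a_n\}$ has a neighborhood isometric to a convex planar set, on which $f$ is affine on either side of $S_n$. Consider the derivative of $f$ in the normal direction pointing from $\Omega_{n-1}$ into $\Omega_n$. By (C) it equals $-\big(g_{n-1}^2-(e_n/r_n)^2\big)^{1/2}$ in $\Omega_{n-1}$, and by (B) it is at least this number in $\Omega_n$. Hence $f$ is locally convex away from the isolated points $a_n$. Since $f$ is continuous and attains its minimum at these points, it is convex along every geodesic.

\emph{Step 4: $(x_n)$ is a proximal sequence.} Fix $n$. We claim that
\begin{equation}\label{support}
f(p)+g_nd(x_n,p)\ge g_n(s_n+H_n)\qquad\text{for all } p\in X .
\end{equation}
As $X$ is proper, we may assume that $p$ minimizes the left-hand side. Then $|\partial f|(p)\le g_n$. Let $k$ be the largest index with $p\in\Omega_k$.

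Suppose $k<n$. If $f(p)>0$, then, since $p\notin S_{k+1}$, one can move from $p$ in the direction $-\partial_u$ within $\Omega_k$. By (A) this gives $|\partial f|(p)\ge g_k>g_n$, a contradiction. So $p\in[a_k,a_{k+1}]$, and \eqref{U} yields $d(x_n,p)\ge r_n/2>s_n+H_n$. In this case \eqref{support} holds strictly.

Suppose $k\ge n$. Define
\[
\underline f=g_n(u+H_n)\ \text{ on }\Omega_n,\qquad\underline f=g_n(s_n+H_n)(U-P_n)/r_n\ \text{ on }\Omega_0\cup\dots\cup\Omega_{n-1}.
\]
The formulas agree on $S_n$. Along unit speed curves, $\underline f$ varies at rate at most $g_n$ in $\Omega_n$ and at most $g_n/2$ in the earlier cells. Follow a geodesic from $x_n$ to $p$, and let $p'$ be its first point on $S_{n+1}$, or $p'=p$ if there is none. Up to $p'$ the geodesic stays in $\Omega_0\cup\dots\cup\Omega_n$, and $p'\in\Omega_n$. So by (A),
\[f(p')\ge\underline f(p')\ge\underline f(x_n)-g_nd(x_n,p')=g_n(s_n+H_n)-g_nd(x_n,p').\]
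By (B) and (C), $|\partial f|\le g_n$ on $S_{n+1}$, so $f(p)\ge f(p')-g_nd(p',p)$. This proves \eqref{support}.

Since $\varphi_\kappa$ is convex and $\varphi_\kappa'(s_n)=\lambda_ng_n$, \eqref{support} implies that for all $p\in X$,
\[
f(p)+\frac{\varphi_\kappa(d(x_n,p))}{\lambda_n}\ge f(p)+g_n\big(d(x_n,p)-s_n\big)+\frac{\varphi_\kappa(s_n)}{\lambda_n}\ge e_{n+1}+\frac{\varphi_\kappa(s_n)}{\lambda_n}.
\]
Equality holds for $p=x_{n+1}$, because $f(x_{n+1})=e_{n+1}$ and $d(x_n,x_{n+1})\le s_n$. Conversely, equality forces $d(x_n,p)=s_n$, by the strict convexity of $\varphi_\kappa$, as well as equality in \eqref{support}. Then $k\ge n$ and $\underline f$ decreases at the full rate $g_n$ along the geodesic from $x_n$ to $p'$. This geodesic must therefore follow $-\partial_u$ in $\Omega_n$, so $p=x_{n+1}$.

\emph{Step 5: a global curvature bound.} Assume $\inf\eps_n>0$ and let $K>0$. By \eqref{h}, $\inf s_n>0$, and $s_n$ does not depend on $\rho$. The Gaussian curvature $-\Lambda_{uu}/\Lambda$ vanishes outside $W_0$ and is $O(\rho/s_n^2)$ on $W_0$. Hence, if $\rho$ is chosen small enough, every cell has curvature at most $K$ and total absolute curvature less than $2\pi$. By the Gauss--Bonnet formula it contains no simple closed geodesic. A compact geodesic space which is locally CAT$(K)$ and contains no isometrically embedded circle is CAT$(K)$ \cite[Proposition II.4.16]{Bri99}. So each $\Omega_n$, with its length metric, is CAT$(K)$.

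The side $S$ is convex in $\Omega_n$ because $\Lambda\ge1$, with equality on $S$. To see that $S'$ is convex, consider a path between two points $p_1,p_2\in S'$, with $p_1$ lying between $y$ and $p_2$. If the path avoids $W_0$, then $\Phi$ preserves its length, so it is longer than the arc of $S'$ unless it follows that arc. If it passes through $o\in W_0$, its length is at least $0.49s+|o-p_2|$. The arc is shorter, since its length is at most
\[|\Phi(p_2)-\Phi(y)|\le|p_2-y|+\rho h\le|p_2-o|+h .\]
Gluing CAT$(K)$ spaces along isometric complete convex subsets produces a CAT$(K)$ space \cite[Theorem II.11.1]{Bri99}. Thus the convex subsets $\Omega_0\cup\dots\cup\Omega_n$ of $X$ are CAT$(K)$, and so is their union $X$.
\end{proof}

\begin{remark}
If $\sum\lambda_n<\infty$, take $f=|\cdot|$ on $\mathbb R$. The $n$th step then has length at most $\lambda_n/2$, so a proximal sequence starting far enough from $0$ does not converge to $0$. Combined with Theorems \ref{thm-main} and \ref{thm-sharp}, this shows that, for each $\kappa\ge0$, the conclusion of Theorem \ref{thm-main}(ii) holds for all $X$, $f$ and $(x_n)$ considered there if and only if $(\lambda_n)$ satisfies \eqref{cond}.
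\end{remark}

\begin{remark}
For proper geodesic CAT$(K)$ spaces with a fixed $K>0$, condition \eqref{cond} is sufficient, while convergence can fail for $\lambda_n=q^n$ with any $q>1$. We do not determine the exact threshold for this smaller class, nor for complete Riemannian manifolds without boundary.
\end{remark}

\end{document}
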